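# Scoring Rules are Optimal for Acyclic Forecast Method Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper supplies an optimality theory for sequential scoring rule evaluation (SSRE). A procedure for comparing two forecasting methods is acyclic if it never prefers each of several methods to the next around a circle. We show that no acyclic procedure, of whatever form, has a better minimax error exponent than accumulated scoring rules. The optimal exponent is the Kullback–Leibler distance between the hypothesis and the laws under which the two methods have identically distributed track records. The result covers finite forecast sets and arbitrary dominated hypotheses, and requires neither stationarity nor mixing. The scoring rules it produces make the SSRE statistic an e-process with a known learning rate. We also show that acyclicity can be expensive. For mean forecasts that are $\epsilon$ standard deviations apart, it reduces the exponent from at least $(1/8+o(1))\epsilon^2$ to $(2/9+o(1))\epsilon^4\log(1/\epsilon)$. For quantile forecasts, and for slightly misspecified probability forecasts, it rules out uniform consistency altogether.

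## 1. Introduction

### 1.1. Motivation

Forecasting methods are usually compared by attaching a score $S(a,y)$ to each forecast $a$ and outcome $y$ and adding up the scores. Frazier and Poskitt (2025) turn this practice into a sequential selection procedure. If methods Q and P issue forecasts $Q_t$ and $P_t$ of $Y_t$, their SSRE monitors

$$C_n=\exp\Big\{\sum_{t=1}^n[S(Q_t,Y_t)-S(P_t,Y_t)]\Big\},\tag{1}$$

and selects Q when $C_n\le k_l$ and P when $C_n\ge k_u$. The model for this rule is the sequential probability ratio test of Wald (1947).

The case for Wald's test rests on two facts: its boundaries can be computed from the desired error rates, and no other statistic improves on the likelihood ratio (Wald and Wolfowitz, 1948). Neither fact has been available for SSRE. The boundaries of Frazier and Poskitt involve a tilting parameter, or learning rate, that depends on the unknown data generating process (DGP). There are many scoring rules, and they need not agree (Patton, 2020). Nor is it clear that scores should be added at all. A practitioner could rank methods by a median of losses, a calibration error, a backtest $p$-value, or any other summary of the record.

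All these rankings share one feature: they never find Q better than P, P better than R, and R better than Q. We take this acyclicity as the only restriction and solve the resulting minimax problem. Theorem 1, the main result, shows that scoring rules deliver the best error exponent among all acyclic procedures, and gives a formula for that exponent. The learning rate is absorbed into the choice of the rule, so that Wald's boundaries $\beta$ and $1/\beta$ become valid for every DGP in the hypothesis.

The formula also measures what is lost by insisting on a ranking. For mean forecasts under a variance bound, the dependence of the sample size on the separation is essentially squared (Theorem 3). In two other standard problems no amount of data suffices (Theorems 4 and 5), although procedures that are allowed to cycle have exponentially small error.

### 1.2. Background

Tests of predictive accuracy, from Diebold and Mariano (1995) to the sequential procedures of Henzi and Ziegel (2022), Choe and Ramdas (2024) and Arnold et al. (2024), start from given scoring rules and make inferences about expected score differences. The theory of elicitability asks which functionals have a strictly consistent scoring rule (Gneiting, 2011), and Fissler and Hoga (2024) extend it to lexicographically ordered scores. Both literatures presuppose that comparisons are made through scores. We know of no earlier error bound that applies to every acyclic procedure.

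The closest statistical results concern minimax tests between convex hypotheses (Huber, 1965; Le Cam, 1973; Birgé, 1984; Goldenshluger, Juditsky and Nemirovski, 2015). We borrow their use of exponential moments and a minimax theorem. Their test statistics are constructed for the pair being compared, need not be score differences, and can cycle. The same is true of the comparisons underlying $\rho$-estimation (Baraud, Birgé and Sart, 2017) and median-of-means tournaments (Lugosi and Mendelson, 2020). Section 5 shows that, in forecasting, the robustness of such comparisons cannot be had without cycles.

Additive rules have been justified in other settings, by Csiszár and Narayan (1995) for decoding over convex families of channels and by Young (1975), axiomatically, for voting. Our proof uses the matrix balancing of Eaves et al. (1985). The theorem-of-the-alternative argument in Section 4 is familiar from mechanism design (Rochet, 1987; Rahman, 2024).

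### 1.3. Organization of the Paper

Forecasts lie in a measurable space $\mathsf A$ with measurable singletons, and outcomes lie in a measurable space $\mathsf Y$. The outcome may include covariates and external randomisation. The forecast horizon is one, and the data at date $t$ are $Z_t=(Q_t,P_t,Y_t)$. Nothing is assumed about how the forecasts were produced.

Section 2 defines the hypotheses and the competing procedures. Section 3 proves the optimality theorem and derives boundaries and termination rates. Section 4 treats elicitability, Section 5 works out three examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Hypotheses and Selection Schemes

The practitioner specifies a nonempty convex set $\mathcal C$ of laws of $(Q,P,Y)$ under which Q ought to be selected. For example, $\mathcal C$ may say that $Q$ is the correct value of some functional and $P$ is not close to it. It may equally allow both forecasts to be misspecified.

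The hypothesis $\mathcal H_Q$ consists of all DGPs such that, for some filtration $(\mathscr B_t)$ to which $(Z_t)$ is adapted, the conditional law of $Z_t$ given $\mathscr B_{t-1}$ lies in $\mathcal C$ for all $t$. Exchanging Q and P gives $\mathcal H_P$. Convexity costs nothing, because the filtration may reveal which component of a mixture is in force.

A *scheme* specifies, for each $n$ and each outcome sequence in $\mathsf Y^n$, a relation $\succ_n$ on the forecast sequences in $\mathsf A^n$, jointly measurable in the forecasts and outcomes. We write $Q\succ_nP$ when it prefers Q at date $n$. The scheme is

- *pairwise* if $a\succ_nb$ and $b\succ_na$ never both hold;
- *acyclic* if there is no closed chain $a_1\succ_na_2\succ_n\cdots\succ_na_k\succ_na_1$ with $k\ge1$.

Any scheme that rates each method by a function of its own forecasts and the outcomes is acyclic. The rating may be nonadditive, may depend on the order of the data, and may take values in any partially ordered set. The scheme remains acyclic if some verdicts are withheld as insignificant, as in the Diebold–Mariano test.

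The worst-case failure probability of a scheme is

$$\beta_n=\sup_{\mathcal H_Q}\Pr(Q\not\succ_nP).$$

By symmetry it is the same under $\mathcal H_P$. Let $\beta_n^*$ be the infimum of $\beta_n$ over all acyclic schemes.

### 2.2. Scoring Rules

Suppose that $\mathbb E_\mu e^{\psi(Z)}\le\rho$ for every $\mu\in\mathcal C$. Then $\rho^{-n}\exp\{\sum_{t\le n}\psi(Z_t)\}$ is a nonnegative supermartingale under $\mathcal H_Q$, and so

$$\Pr\Big\{\sum_{t\le n}\psi(Z_t)\ge0\Big\}\le\rho^n.\tag{2}$$

If $\psi$ changes sign when $Q$ and $P$ are exchanged, then preferring Q when the sum is negative defines a pairwise scheme.

A *scoring rule* is a measurable function $S:\mathsf A\times\mathsf Y\to\mathbb R$. Put

$$D=S(Q,Y)-S(P,Y),\qquad \rho(S)=\sup_{\mu\in\mathcal C}\mathbb E_\mu e^{D}.$$

The scheme with $\psi=D$ is acyclic, and hence

$$\beta_n^*\le\rho(S)^n.\tag{3}$$

When $\rho(S)\le1$, every DGP in $\mathcal H_Q$ satisfies the exponential moment condition that Frazier and Poskitt adopt as their hypothesis, and $C_n$ is an e-process.

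### 2.3. Ties

A law $\nu$ of $(Q,P,Y)$ is a *tie* if the forecasts take finitely many values and $(Q,Y)$ has the same distribution as $(P,Y)$. Under independent sampling from a tie, the two track records are identically distributed. A tie need not be symmetric in $Q$ and $P$, so the joint record may still reveal which method is better. Define

$$\gamma=\inf\{\mathrm{KL}(\nu\,\|\,\mu):\ \mu\in\mathcal C,\ \nu\text{ a tie}\}\in[0,\infty],\tag{4}$$

where KL denotes Kullback–Leibler divergence.

## 3. Optimal Scoring Rule Evaluation and Termination

### 3.1. A Bound for Every Acyclic Scheme

One of two identically distributed ratings can exceed the other with probability arbitrarily close to one. We therefore need a bound under a tie that does not deteriorate with $n$. Say that $\nu$ has *period* $M$ if there is a random vector $(A_0,\dots,A_{M-1},Y)$ such that $(A_j,A_{j+1},Y)\sim\nu$ for every $j$, with indices taken modulo $M$.

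**Lemma 1.** *A tie with $m$ forecast values has period $\operatorname{lcm}(1,\dots,m)$. If $\nu$ has period $M$, then every acyclic scheme satisfies*

$$\nu^{\otimes n}(Q\not\succ_nP)\ge1/M\qquad\text{for all }n.$$

*Proof.* Let $w_y(a,b)=\nu(Q=a,P=b\mid Y=y)$, regarded as a flow along the directed edge $(a,b)$. Since $\nu$ is a tie, inflow equals outflow at each vertex for almost every $y$.

List the simple directed cycles on the $m$ vertices, including loops. For each in turn, subtract the largest constant flow around it that leaves the flow nonnegative. The amounts subtracted are measurable in $y$. What remains is balanced and has no cycle in its support, so it is zero. Thus $w_y$ is a mixture of uniform distributions on the edges of cycles.

Now draw $Y$, draw a cycle from the corresponding mixture, choose $A_0$ uniformly on it, and let $A_1,A_2,\dots$ be the successive vertices. Each $(A_j,A_{j+1},Y)$ has law $\nu$, and $A_M=A_0$ whenever all the cycle lengths divide $M$.

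For the second assertion take $n$ independent copies of $(A_0,\dots,A_{M-1},Y)$. They give $M$ forecast sequences $A_0^n,\dots,A_{M-1}^n$ for a single outcome sequence. By acyclicity, at least one of the $M$ events $\{A_j^n\not\succ_nA_{j+1}^n\}$ occurs. Each has probability $\nu^{\otimes n}(Q\not\succ_nP)$. ∎

**Proposition 1.** *For any $\mathsf A$, $\mathsf Y$ and $\mathcal C$, $\ \liminf_n n^{-1}\log\beta_n^*\ge-\gamma$.*

*Proof.* Take $\mu\in\mathcal C$, a tie $\nu$ of period $M$, and a finite $g>\mathrm{KL}(\nu\|\mu)$. By the law of large numbers, the event $\{d\nu^{\otimes n}/d\mu^{\otimes n}>e^{ng}\}$ has $\nu^{\otimes n}$-probability at most $1/(2M)$ for all large $n$. For these $n$, Lemma 1 gives

$$\mu^{\otimes n}(Q\not\succ_nP)\ge\frac{e^{-ng}}{2M}\tag{5}$$

for every acyclic scheme. Independent sampling from $\mu$ belongs to $\mathcal H_Q$. ∎

### 3.2. Optimality of Scoring Rules

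The next lemma, proved in the Appendix, produces a scoring rule that matches (5) for a single law. It is important that the range of the rule does not depend on that law.

**Lemma 2.** *Let $|\mathsf A|=m<\infty$. For every $\mu\in\mathcal C$ and $B>0$ there is a scoring rule with values in $[0,mB]$ such that $\mathbb E_\mu e^D\le e^{-\gamma}+e^{-B}$.*

We shall use the following condition.

**(F)** The set $\mathsf A$ is finite, and the laws of $Y$ under $\mathcal C$ are dominated by a $\sigma$-finite measure.

**Theorem 1.** *Under (F),*

$$\lim_{n\to\infty}(\beta_n^*)^{1/n}\;=\;\inf_{S\text{ bounded}}\rho(S)\;=\;e^{-\gamma}.$$

*Moreover, $\beta_n^*\le e^{-n\gamma}$ for every $n$.*

*Proof.* Let $\lambda$ be a dominating probability measure. Let $\mathcal S_B$ be the set of scoring rules with values in $[0,mB]$, viewed as a subset of $L^2(\lambda)^m$. This set is convex and weakly compact. The map $S\mapsto\mathbb E_\mu e^D$ is convex, and it is norm continuous on $\mathcal S_B$ by bounded convergence. It is therefore weakly lower semicontinuous. It is also affine in $\mu$.

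The minimax theorem of Fan (1953) states that $\min_x\sup_zf(x,z)=\sup_z\min_xf(x,z)$ if $f$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $z$ on a convex set. With Lemma 2 it gives

$$\min_{S\in\mathcal S_B}\rho(S)=\sup_{\mu\in\mathcal C}\min_{S\in\mathcal S_B}\mathbb E_\mu e^D\le e^{-\gamma}+e^{-B}.$$

Letting $B\to\infty$ and using (3), we obtain $(\beta_n^*)^{1/n}\le\inf_S\rho(S)\le e^{-\gamma}$ for every $n$. Proposition 1 supplies the reverse inequality in the limit. ∎

Thus, when $0<\gamma<\infty$, the smallest sample at which any acyclic scheme has failure probability $\beta$ is asymptotic to $\gamma^{-1}\log(1/\beta)$, and scoring rules achieve it. The lower bound uses only independent data, while the upper bound holds throughout $\mathcal H_Q$. If $\mathsf Y$ is finite, minimising $\rho(S)$ is a finite-dimensional convex programme.

For a general forecast space, let $r$ be a measurable rounding map with finite range. Theorem 1 applies to the rounded forecasts. Hence scoring rules of the form $S(r(a),y)$ match every acyclic scheme that reads the forecasts through $r$.

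Wald's setting is a special case. Let $\mathsf A$ be a finite set of positive densities, and let $\mathcal C$ say that $Q\ne P$ and that $Y$ has conditional density $Q$. Then $S(a,y)=-\frac12\log a(y)$ has $\rho(S)=\kappa:=\max_{a\ne b}\int\sqrt{ab}$. For a maximising pair, let $(Q,P)$ equal $(a,b)$ or $(b,a)$ with equal probability. Giving $Y$ the density $\sqrt{ab}/\kappa$ produces a tie at divergence $-\log\kappa$. So the logarithmic score is optimal.

### 3.3. Boundary Values and Termination

With $k_l=\beta<1$ and $k_u=1/\beta$, SSRE is the acyclic scheme in which $Q\succ_nP$ means $C_n\le\beta$. Let $N$ be its first boundary crossing. For any scheme define the *settling time*

$$T=\inf\{n\ge1:\ Q\succ_tP\text{ for all }t\ge n\}.$$

For SSRE we have $N\le T$.

**Corollary 1.** *Assume (F).*

1. *If $0<s<\gamma$, there is a bounded scoring rule with $\rho(S)<e^{-s}$. For this rule, every $\beta\in(0,1)$ and every DGP in $\mathcal H_Q$,*
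$$\Pr(C_n\ge1/\beta\text{ for some }n)\le\beta,\qquad\Pr(T>n)\le\rho(S)^n/\beta .$$
*In particular $\mathbb Ee^{sN}\le\mathbb Ee^{sT}<\infty$.*
2. *If $s>\gamma$, there is an i.i.d. DGP in $\mathcal H_Q$ under which $\mathbb Ee^{sT}=\infty$ for every acyclic scheme.*

*Proof.* The rule exists by Theorem 1, and $C_n$ is then a supermartingale with $\mathbb EC_n\le\rho(S)^n$. Both bounds follow from Ville's inequality, the second because $\{T>n\}=\{\sup_{t\ge n}C_t>\beta\}$. For part 2, note that $\Pr(T>n)\ge\Pr(Q\not\succ_nP)$ and use (5) with $g<s$. ∎

Acyclicity can multiply a fixed sample size by a large factor, as Section 5 shows. For the expected settling time its cost is at most additive, and does not depend on the error level.

**Corollary 2.** *Assume (F) and $0<\gamma<\infty$. Given any pairwise scheme with settling time $T'$, there is an acyclic scheme that issues only verdicts issued by the pairwise scheme and satisfies $\mathbb ET\le\mathbb ET'+1/\gamma$ throughout $\mathcal H_Q$.*

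*Proof.* Retain a verdict for Q only when $C_n<1$. Then $T=\max(T',T_0)\le T'+T_0-1$, where $T_0$ is the settling time of the rule $C_n<1$. Ville's inequality gives $\Pr(T_0>n)\le\rho(S)^n$, so $\mathbb E(T_0-1)\le\rho(S)/\{1-\rho(S)\}$. By Theorem 1 this bound can be brought arbitrarily close to $1/(e^\gamma-1)$, which is less than $1/\gamma$. ∎

## 4. Relationship to Elicitability

Theorem 1 leaves nothing between exponential success and permanent failure.

**Proposition 2.** *Under (F), exactly one of the following holds.*

1. *Some bounded scoring rule has $\sup_{\mu\in\mathcal C}\mathbb E_\mu D<0$, and $\gamma>0$.*
2. *No bounded scoring rule does, $\gamma=0$, and $\beta_n^*\ge1/\operatorname{lcm}(1,\dots,|\mathsf A|)$ for all $n$.*

*Proof.* If $\gamma>0$, some bounded $S$ has $\rho(S)<1$, and $\mathbb E_\mu D\le\log\rho(S)$ by Jensen's inequality. Conversely, a rule as in case 1 has $\rho(\omega S)<1$ for small $\omega>0$, because $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\gamma>0$.

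If $\gamma=0$, Lemma 1 and Pinsker's inequality give $\beta_n^*\ge1/M-\{n\,\mathrm{KL}(\nu\|\mu)/2\}^{1/2}$ with $M=\operatorname{lcm}(1,\dots,|\mathsf A|)$, and the divergence can be made arbitrarily small. ∎

There is a corresponding statement without uniformity. Let $\phi$ assign a nonempty set of correct forecasts $\phi(F)\subseteq\mathsf A$ to each distribution $F$ in a class $\mathcal F$. Say that $\phi$ is *elicitable on* $(\mathcal F_0,\mathsf A_0)$ if some integrable scoring rule satisfies

$$\mathbb E_FS(a,Y)\le\mathbb E_FS(b,Y)\qquad\text{for }F\in\mathcal F_0,\ a\in\phi(F)\cap\mathsf A_0,\ b\in\mathsf A_0,$$

with strict inequality when $b\notin\phi(F)$. Elicitability on $(\mathcal F,\mathsf A)$ is the usual notion.

A *$\phi$-experiment* is a finite mixture of laws $\delta_a\otimes\delta_b\otimes F$, in which $a\in\phi(F)$ for every component and $b\notin\phi(F)$ for some component of positive weight. In words, Q is always right and P is sometimes wrong. Call $\phi$ *rankable* if some acyclic scheme has $\mu^{\otimes n}(Q\succ_nP)\to1$ for every $\phi$-experiment $\mu$.

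**Theorem 2.** *Every elicitable functional is rankable, and every rankable functional is elicitable on all finite $(\mathcal F_0,\mathsf A_0)$. If $\mathsf A$ and $\mathsf Y$ are finite, $\mathcal F$ contains all distributions on $\mathsf Y$, and the level sets $\{F:a\in\phi(F)\}$ are closed, then $\phi$ is rankable if and only if it is elicitable.*

Elicitability, which SSRE assumes, is therefore in this sense a requirement of ranking itself. In the finite case, Lambert and Shoham (2009) identify the elicitable functionals with power diagrams. A functional whose level sets are convex but do not form such a diagram cannot be ranked by any statistic.

## 5. Examples

Proposition 1, Lemma 1 and (3) do not require (F), so they apply directly to continuous forecasts. Each example compares the best acyclic scheme with an explicit pairwise scheme.

### 5.1. Example 1: Mean Forecasts

Let $\mathsf A=\mathsf Y=\mathbb R$, and let $\mathcal C$ consist of the laws with

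$$\mathbb E(Y\mid Q,P)=Q,\qquad\operatorname{Var}(Y\mid Q,P)\le1,\qquad|P-Q|\ge\epsilon .$$

**Theorem 3.** *For this hypothesis:*

1. *Some pairwise scheme has $\beta_n\le(1+\epsilon^2/4)^{-n/2}$.*
2. *As $\epsilon\to0$, the number $\gamma$ and the upper and lower limits in $n$ of $-n^{-1}\log\beta_n^*$ all equal*
$$\big(\tfrac29+o(1)\big)\,\epsilon^4\log(1/\epsilon).$$
3. *For an absolute constant $c$, all $n$ and all $\epsilon\le1/2$,*
$$\log(1/\beta_n^*)\le c\,\{n\epsilon^4+\log(1/\epsilon)\}\log(1/\epsilon).$$

The exponent in part 2 is approached, as $\eta\downarrow0$, by the rule

$$S(a,y)=\Lambda\,u(\epsilon(y-a)),\qquad\Lambda=\tfrac43(1-\eta)\log(1/\epsilon),\qquad u(z)=\begin{cases}z^2/2-|z|^3/9,&|z|\le3,\\ 3/2,&|z|>3.\end{cases}\tag{6}$$

This rule is quadratic near zero and bounded. By contrast, every positive multiple of the squared error has $\rho(S)=\infty$ here, since $Y$ need not have exponential moments.

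### 5.2. Example 2: Quantile Forecasts

Fix a level $\alpha\in(0,1)$ and let $0<\epsilon\le\frac23\min(\alpha,1-\alpha)$. Let $\mathcal C$ consist of the laws on $\mathbb R^3$ with

$$\Pr(Y\le Q\mid Q,P)=\alpha,\qquad|\Pr(Y\le P\mid Q,P)-\alpha|\ge\epsilon .$$

**Theorem 4.** *Some pairwise scheme has $\beta_n\le\rho_\alpha^n$, where*

$$\rho_\alpha=\epsilon+\sqrt{\alpha(\alpha-\epsilon)}+\sqrt{(1-\alpha)(1-\alpha-\epsilon)}<1.$$

*Nevertheless $\beta_n^*\ge1/4$ for every $n$.*

Quantiles are elicitable. Even so, no sample size guarantees that a ranking will place a correct value-at-risk forecaster above one whose coverage is always wrong by a fixed margin.

### 5.3. Example 3: Misspecified Probability Forecasts

Let the forecasts be probability mass functions on a finite set $\mathsf Y$, let $F$ be the conditional law of $Y$ given $(Q,P)$, and let TV denote total variation distance. For an integer $K\ge9$, let $\mathcal C$ consist of the laws with

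$$\mathrm{TV}(F,Q)\le1/K,\qquad\mathrm{TV}(Q,P)\ge1-2/K\qquad\text{almost surely.}$$

Method Q is always nearly right, and P is always nearly singular to the truth.

**Theorem 5.** *For every $\mathsf Y$, some pairwise scheme has $\beta_n\le\exp\{-2n(1/2-3/K)^2\}$. For a suitable finite $\mathsf Y$, however, $\mathcal C$ contains a tie of period $K$. Under this single i.i.d. DGP, every acyclic scheme fails with probability at least $1/K$ at every $n$.*

### 5.4. Results

Table 1 collects the rates. Acyclicity is free in Wald's setting, because the tie in Section 3.2 has period two and so constrains pairwise schemes as well. It is costly in each of the three departures from that setting considered here.

**Table 1.** Worst-case failure probabilities, to exponential order in $n$. The second row is for small $\epsilon$.

| Method Q reports | A pairwise scheme achieves | Best acyclic scheme |
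|---|---|---|
| The exact density | $\kappa^n$ | $\kappa^n$ |
| The mean | $\exp(-n\epsilon^2/8)$ | $\exp\{-\frac29n\epsilon^4\log(1/\epsilon)\}$ |
| A quantile | $\rho_\alpha^n$ | at least $1/4$ |
| A nearly exact distribution | $\exp\{-2n(1/2-3/K)^2\}$ | at least $1/K$ |

## 6. Conclusion

A practitioner who requires only that verdicts do not cycle loses nothing in the minimax exponent by accumulating a scoring rule. The appropriate rule is found by minimising $\rho(S)$, and it gives SSRE computable boundaries and an optimal rate of settling. What limits every such procedure is the distance from the hypothesis to a tie.

Three limitations should be kept in view. The equality in Theorem 1 is proved for finite or rounded forecast sets, although the bounds on either side hold generally. The optimality concerns the verdict standing at each date, and we do not claim that SSRE minimises the expected time to a first crossing. Finally, procedures in which the verdict between Q and P depends on the other entrants, such as average ranks or tournament winners, lie outside the theory. The examples give a statistical reason for considering them.

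## Appendix: Proofs

**Proof of Lemma 2.** Fix $y$ and put $p(a,b)=\mu(Q=a,P=b\mid Y=y)$. Consider the directed graph of edges with $p(a,b)>0$. Let $E_y$ be the set of those edges, including loops, whose endpoints lie in the same strongly connected component. Define

$$\Phi_y(s)=\sum_{(a,b)\in E_y}p(a,b)e^{s(a)-s(b)},\qquad s\in\mathbb R^{\mathsf A}.$$

This function is unchanged when a constant is added to $s$ on a component. Normalise $s$ to vanish at one vertex of each component. Then $\Phi_y$ is strictly convex. It is also coercive, because an upper bound on $\Phi_y$ bounds $s(a)-s(b)$ from above on every edge of $E_y$, and hence bounds all differences within a component.

There is therefore a unique normalised minimiser $s_y$. It depends continuously on $p$ for each of the finitely many graphs, so it is measurable in $y$. The equations $\partial\Phi_y/\partial s(a)=0$ say that

$$w_y(a,b)=p(a,b)e^{s_y(a)-s_y(b)}\mathbf 1\{(a,b)\in E_y\}$$

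has equal inflow and outflow at every vertex.

Let $r=\mathbb E_\mu\Phi_Y(s_Y)\le1$. We claim that $r\le e^{-\gamma}$. This is clear if $r=0$. Otherwise, let $\nu$ have density

$$g=r^{-1}e^{s_Y(Q)-s_Y(P)}\mathbf 1\{(Q,P)\in E_Y\}$$

with respect to $\mu$. Since each $w_y$ is balanced, $\nu$ is a tie and $\sum_{a,b}w_y(a,b)\{s_y(a)-s_y(b)\}=0$. As $g\log g$ is bounded below, we may condition on $Y$ to obtain

$$\mathrm{KL}(\nu\|\mu)=\mathbb E_\mu[g\log g]=-r^{-1}(\log r)\,\mathbb E_\mu\Phi_Y(s_Y)=-\log r .$$

The claim follows from (4).

It remains to construct a bounded rule. The components form an acyclic graph. So there is an integer function $h$, constant on components, with $h(b)\ge h(a)+1$ on each edge $(a,b)\notin E_y$. Put $s=s_y+(B+\max s_y-\min s_y)h$. This preserves the differences on $E_y$ and gives $s(a)-s(b)\le-B$ on every other edge.

Sort the values of $s$, shorten each gap between consecutive values that exceeds $B$ to length $B$, and shift the minimum to zero. Call the result $S(\cdot,y)$. It is measurable in $y$ and takes values in $[0,mB]$. A nonnegative difference cannot have increased, and a negative difference is either unchanged or at most $-B$. Hence

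$$e^{S(a,y)-S(b,y)}\le\max\{e^{s(a)-s(b)},e^{-B}\}.$$

Summing against $p$ gives $\mathbb E_\mu(e^D\mid Y=y)\le\Phi_y(s_y)+e^{-B}$. Integration over $y$ completes the proof. ∎

**Proof of Theorem 2.** An eliciting rule has $\mathbb E_\mu D<0$ in every $\phi$-experiment, so the first assertion follows from the law of large numbers.

Suppose that $\phi$ is rankable and that $\mathcal F_0$ and $\mathsf A_0$ are finite. For each triple $i=(a,b,F)\in\mathsf A_0^2\times\mathcal F_0$ with $a\in\phi(F)$, let $v_i$ be the signed measure $(\delta_b-\delta_a)\otimes F$. Call $i$ strict if $b\notin\phi(F)$. The $v_i$ span a finite-dimensional space. Bounded scoring rules separate its points, so they represent all linear functionals on it.

By Motzkin's theorem of the alternative, one of two things happens. The first is that some $S$ has $\int S\,dv_i\ge0$ for all $i$, with strict inequality for strict $i$. This is the required elicitability. The second is that $\sum_it_iv_i=0$ for a probability vector $t$ that charges a strict triple. The corresponding mixture is then both a $\phi$-experiment and a tie, which contradicts rankability by Lemma 1.

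For the last assertion, let $\phi$ be rankable and write $\Gamma_a=\{F:a\in\phi(F)\}$. Let $F=\sum_it_iF_i$ be a finite mixture with positive weights. Elicitability on the finite family consisting of $F$ and the $F_i$ shows that

$$\bigcap_i\phi(F_i)\ne\emptyset\quad\Longrightarrow\quad\phi(F)=\bigcap_i\phi(F_i).\tag{7}$$

So each $\Gamma_a$ is convex, and $\Gamma_a\cap\Gamma_b$ is a face of both sets. In particular, distinct full-dimensional level sets have disjoint interiors. Their union is closed and dense, so it is the whole simplex.

Separate a full-dimensional $\Gamma_a$ from each of the others by a hyperplane. Let $\Pi\supseteq\Gamma_a$ be the polytope that the resulting half-spaces cut from the simplex. The interior of $\Pi$ meets no other full-dimensional level set and therefore lies in $\Gamma_a$. Hence $\Gamma_a=\Pi$. Any other nonempty $\Gamma_b$ has a relative interior point in some full-dimensional $\Gamma_a$, and is consequently a face of $\Gamma_a$. All level sets are thus polytopes.

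Choose $S$ to elicit $\phi$ on the finite set of all their vertices. Any $F\in\Gamma_a$ is a mixture, with positive weights, of vertices $F_i$ of $\Gamma_a$. The minimisers of $\mathbb E_FS(\cdot,Y)$ form the set $\bigcap_i\phi(F_i)$, which equals $\phi(F)$ by (7). ∎

**Proof of Theorem 3.** In the first two steps, expectations are conditional on $(Q,P)$.

*The pairwise scheme.* In the spirit of Catoni (2012), take $\psi=\log\big(W+\sqrt{1+W^2}\big)$, where

$$W=\frac{(P-Q)\{Y-(P+Q)/2\}}{\sqrt{4+(P-Q)^2}}.$$

This $\psi$ is antisymmetric in $Q$ and $P$. With $v=(P-Q)^2/4$ we have $\mathbb EW=-v/\sqrt{1+v}$ and $\mathbb EW^2\le v$. Jensen's inequality gives

$$\mathbb Ee^\psi\le-\frac v{\sqrt{1+v}}+\sqrt{1+v}=\frac1{\sqrt{1+v}},$$

and part 1 follows from (2).

*The scoring rule.* Fix $\eta\in(0,1)$ and use (6). We have $u'(z)=z(1-|z|/3)_+$. Thus $u'$ is 1-Lipschitz, and

$$|u'(z)|\le\min(|z|,3/4),\qquad|u'(z)-z|\le z^2/3 .$$

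Put $X=\epsilon(Y-Q)$ and $d=\epsilon(P-Q)$, so that $\mathbb EX=0$ and $\mathbb EX^2\le\epsilon^2$. By symmetry we may assume $d\ge\epsilon^2$. Then $D=\Lambda w(X)$, where

$$w(x)=u(x)-u(x-d)=\int_0^du'(x-s)\,ds .$$

Suppose first that $d\le\epsilon^{\eta/2}$. For small $\epsilon$ we have $|D|\le\Lambda d\le1$. Moreover,

$$\mathbb Ew(X)\le\int_0^d\Big(-s+\frac{\epsilon^2+s^2}3\Big)ds\le-\frac{d^2}6+\frac{d^3}9,\qquad\mathbb Ew(X)^2\le d^2(\epsilon^2+d^2).$$

Since $e^D\le1+D+D^2$, it follows that

$$\mathbb Ee^D\le1-\Lambda d^2\Big\{\frac16-\frac d9-\Lambda(\epsilon^2+d^2)\Big\}\le1-\Big(\frac16-o(1)\Big)\Lambda\epsilon^4,\tag{8}$$

uniformly in $d$.

Suppose next that $d>\epsilon^{\eta/2}$, so that $u(d)\ge\epsilon^\eta/3$. For $\Lambda\ge1$, the derivative of $e^{\Lambda w}$ has Lipschitz constant at most

$$(9\Lambda^2/4+2\Lambda)e^{3\Lambda/2}\le6\Lambda^2\epsilon^{-2+2\eta}.$$

A Taylor expansion about $X=0$ gives, for small $\epsilon$,

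$$\mathbb Ee^D\le e^{-\Lambda u(d)}+3\Lambda^2\epsilon^{2\eta}\le1-\epsilon^\eta/4 .$$

This is smaller than the bound in (8). Hence

$$-\log\rho(S)\ge\big\{\tfrac29(1-\eta)-o(1)\big\}\epsilon^4\log(1/\epsilon).\tag{9}$$

*A nearby tie.* Let $\epsilon\le1/2$ and define

$$J=\lfloor3/\epsilon^2\rfloor,\qquad x_j=(j+\tfrac12)\epsilon,\qquad f=\frac1{J(J+1)},\qquad q=\frac1{1+x_J^2}.$$

We first specify a law $\bar\mu$ for the errors $\xi=Y-Q$ and $\xi'=Y-P$. It has two regimes.

- With probability $1/(1+f)$, set $\xi'=\xi+\epsilon$. Here $\xi$ takes each of the values $x_0,\dots,x_{J-1}$ with probability $f$, and the value $x_{-1}$ with probability $1-Jf$. Its mean is $\epsilon\{fJ^2-(1-Jf)\}/2=0$, and its variance is $\epsilon^2\{(J-1)/3+1/4\}\le1$.
- With probability $f/(1+f)$, set $\xi'=\xi-J\epsilon$. Here $\xi=x_J$ with probability $q$, and $\xi=-1/x_J$ otherwise. Its mean is zero and its variance is one.

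Finally, multiply $(\xi,\xi')$ by an independent fair sign. The difference $\xi-\xi'$ identifies both the regime and the sign.

Define $\bar\nu$ in the same way, except that $\xi=x_J$ with certainty in the second regime. Regarded as a flow from $\xi$ to $\xi'$, the law $\bar\nu$ is a mixture of uniform laws on three cycles:

$$x_{-1}\to x_0\to x_{-1},\qquad x_0\to x_1\to\cdots\to x_J\to x_0,$$

and the reflection of the second. On the support of $\bar\nu$, the ratio $d\bar\nu/d\bar\mu$ equals $1$ in the first regime and $1/q$ in the second.

Let $L$ be a positive integer. Under $\mu$, let $Q$ be uniform on $\{k\epsilon:k\in\mathbb Z,\ |k|\le L+J\}$ and independent of $(\xi,\xi')\sim\bar\mu$. Then $\mu\in\mathcal C$. Under $\nu$, let $Y$ be uniform on $\{x_k:-L\le k<L\}$ and independent of $(\xi,\xi')\sim\bar\nu$. Then $\nu$ is a tie of period $M=2(J+1)$, and on its support

$$\frac{d\nu}{d\mu}=\frac{2L+2J+1}{2L}\,\frac{d\bar\nu}{d\bar\mu}.$$

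Letting $L\to\infty$ gives

$$\gamma\le f\log(1/q)=\big(\tfrac29+o(1)\big)\epsilon^4\log(1/\epsilon).$$

By (3) and Proposition 1, the upper and lower limits of $-n^{-1}\log\beta_n^*$ lie between $-\log\rho(S)$ and $\gamma$. Part 2 now follows from (9), since $\eta$ is arbitrary.

For part 3, let $R$ be the number of dates in the second regime. Under $\nu^{\otimes n}$ we have $\mathbb Ee^R\le e^{2nf}$. So $R$ exceeds $2nf+\log(2M)$ with probability at most $1/(2M)$. Lemma 1, a change of measure and the limit $L\to\infty$ yield

$$\beta_n^*\ge\frac{q^{\,2nf+\log(2M)}}{2M}.$$

Part 3 follows because $f=O(\epsilon^4)$, while $\log(1/q)$ and $\log(2M)$ are $O(\log(1/\epsilon))$. ∎

**Proof of Theorem 4.** For $Q<P$, let $e^{\psi}$ equal

$$\sqrt{\frac{\alpha-\epsilon}\alpha}\ \text{ if }Y\le Q,\qquad1\ \text{ if }Q<Y\le P,\qquad\sqrt{\frac{1-\alpha}{1-\alpha-\epsilon}}\ \text{ if }Y>P,$$

and extend $\psi$ by antisymmetry. For either ordering of the forecasts, $\mathbb E(e^\psi\mid Q,P)$ is a decreasing function of the probability of the middle interval. It equals $\rho_\alpha$ when that probability is $\epsilon$. The arithmetic–geometric mean inequality gives $\rho_\alpha<1$, and (2) applies.

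For the lower bound, let $[Q,P]$ be chosen uniformly among the intervals $[i3^{-k},(i+1)3^{-k}]$, $0\le i<3^k$. Let $U_k^-$, $U_k^0$ and $U_k^+$ be the laws of $(Q,P,Y)$ when $Y$ is conditionally uniform on $[-1,0]$, $[Q,P]$ and $[1,2]$ respectively. Let $V_k^-$, $V_k^0$ and $V_k^+$ be the same laws with the forecasts exchanged. Then

$$\mu=\frac1{2L}\sum_{k=1}^L\big\{\alpha U_k^-+\epsilon U_k^0+(1-\alpha-\epsilon)U_k^++(\alpha-\epsilon)V_k^-+\epsilon V_k^0+(1-\alpha)V_k^+\big\}$$

belongs to $\mathcal C$. We can write

$$\mu=\sigma+\frac\epsilon{4L}\sum_{k=1}^L\big(3U_k^-+V_k^-+3V_k^++U_k^+\big).$$

Here $\sigma$ is symmetric in the forecasts, and it is nonnegative because $3\epsilon/2\le\min(\alpha,1-\alpha)$. Define

$$\nu=\sigma+\frac\epsilon{4L}\sum_{k=1}^L\big(3U_k^-+V_{k-1}^-+3V_k^++U_{k-1}^+\big).$$

Given $Y$, the measure $3U_k^-+V_{k-1}^-$ is a sum of cycles of length four. Each cycle crosses an interval of length $3^{1-k}$ in three steps and returns in one. The same holds, in the reverse direction, for $3V_k^++U_{k-1}^+$, while $\sigma$ is a sum of cycles of length two. So $\nu$ has period four.

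The difference $\nu-\mu$ telescopes, giving $\mathrm{TV}(\nu,\mu)\le\epsilon/(2L)$. By Lemma 1, $\beta_n^*\ge1/4-n\epsilon/(2L)$. Let $L\to\infty$. ∎

**Proof of Theorem 5.** The set $\{y:Q(y)>P(y)\}$ has $Q$-probability at least $1-2/K$, and hence $F$-probability at least $1-3/K$. Prefer Q if $Q_t(Y_t)>P_t(Y_t)$ on more than half of the dates. This scheme is pairwise, and the Azuma–Hoeffding inequality gives the stated bound.

To construct the tie, let

$$\mathsf Y=\{(j,k,r):1\le j\le K,\ 1\le k\le K^j,\ r\in\mathbb Z_K\}.$$

For $i\in\mathbb Z_K$ define the labelling $c_i(j,k,r)=\min\{j+[r+i],K\}$, where $[\cdot]$ denotes the residue in $\{0,\dots,K-1\}$. These labellings have three properties.

- We have $c_{i+1}=c_i+1$ on the set $\{c_i<K\}$.
- The class sizes $n_l=|\{c_i=l\}|$ do not depend on $i$ and satisfy $n_{l+1}\ge Kn_l$. Indeed, $n_l=\sum_{j\le l}K^j$ for $l<K$, and $n_K=\sum_{j\le K}jK^j$.
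- The point $y_0=(1,1,0)$ has $c_i(y_0)=1+[i]$.

For a labelling $c$ with these class sizes, let $p_c$ be the forecast that spreads mass $1/K$ uniformly over each class. The sizes are distinct, so $p_c$ determines $c$.

Draw $i\in\mathbb Z_K$ and a permutation $\pi$ of $\mathsf Y$ uniformly and independently. Set

$$c=c_i\circ\pi^{-1},\qquad c'=c_{i+1}\circ\pi^{-1},\qquad(Q,P,Y)=(p_c,\,p_{c'},\,\pi(y_0)).$$

The forecasts associated with $c_{i+j}\circ\pi^{-1}$, $j\in\mathbb Z_K$, show that this law has period $K$. In particular it is a tie.

It remains to check that it lies in $\mathcal C$. A shift in $r$ carries $(c_0,c_1)$ to $(c_i,c_{i+1})$, so $(c,c')$ is independent of $i$. Given $(c,c',i)$, the outcome is uniform on $\{c=1+[i],\ c'=1+[i+1]\}$. This set is $\{c=1+[i]\}$ unless $[i]=K-1$. Thus $F$ and $Q$ are equal-weight mixtures of $K$ laws that differ in only one component, and $\mathrm{TV}(F,Q)\le1/K$.

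Finally, the set $\{c<K\}$ has $Q$-probability $1-1/K$, whereas its $P$-probability is $K^{-1}\sum_{l<K}n_l/n_{l+1}\le1/K$. Hence $\mathrm{TV}(Q,P)\ge1-2/K$. ∎
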